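\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,natbib,enumitem,times,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{{\rm F}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\adj}{{\rm adj}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\sfp}{\mathsf p}
\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}
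\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bzeta}{\boldsymbol\zeta}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}[Th]{Assumption}

\title{Dimension-free expansions in error-in-operator problems\\ under two moments via debiased Cramer's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear system observed through $n$ i.i.d. unbiased copies of its matrix and right-hand side. The noise has only two moments, and its entries may be dependent. A Kronecker-product bound on its covariance defines two effective dimensions, $\sfp_2$ and $\sfp_1$. We debias the numerator and the denominator of Cramer's rule separately and prove that their ratio equals the solution plus the classical linear term, up to a relative remainder of order $\sqrt{(\sfp_2\vee1)/n}$. This holds for $\sfp_2\lesssim n$, provided that the size of the system is at most $n$, or $\sfp_1\lesssim n$, or the noise is Gaussian. Conversely, for every real system and every covariance bound, no estimate has a uniform remainder of smaller order than $\sqrt{\sfp_2/n}\wedge1$. The method has no tuning parameters, and it covers cases where the plug-in estimate is inconsistent and the Neumann series diverges. It takes polynomial time for rank-one observations and for Gaussian noise.
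\end{abstract}

\tableofcontents

\section{Introduction}

Many statistical targets solve a linear system whose matrix is itself estimated. Regression, instrumental variables and inverse problems with a noisy operator are the standard examples. In all of them one would like the error of an estimate to be an average of independent terms, as it is in a fixed dimension. Such an expansion gives the leading term of the risk and is the basis of inference. It fails once the problem is too large for the sample, and the threshold is called the \emph{critical dimension} \citep{spokoiny25}. The aim of this paper is to find that threshold.

We observe i.i.d. pairs $Z_j=(A_j,\bb_j)\in\C^{d\times d}\times\C^d$, $1\leq j\leq n$, with finite second moments. The matrix $H=\E A_1$ is invertible, and the target is
\[
    \btheta^*=H^{-1}\,\E\bb_1 .
\]
A ridge or any other quadratic penalty is included in $A_j$. Complex entries are allowed because they are useful in Corollary \ref{co:regression}. Let $\bar A$ and $\bar\bb$ be the sample means. The classical linear term is
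\begin{equation}
    \label{eq:linear}
    \bxi=H^{-1}(\bar\bb-\bar A\btheta^*)=\frac1n\sum_{j=1}^nH^{-1}(\bb_j-A_j\btheta^*).
\end{equation}
We ask when there is an estimate with $\widehat\btheta-\btheta^*\approx\bxi$, both in norm and along any given direction.

\citet{noskov25} studied this question for random design regression. They added the operator to the list of unknowns and obtained a dimension-free expansion of the resulting error-in-operator estimate. Their theorem requires exponential moments and a sample size exceeding the \emph{square} of the effective rank of the design covariance. \citet{spokoiny25} treated general noisy operators in the same way, in a region where the relative error of the operator is small in the Frobenius norm. The theory of inverse problems with a noisy operator \citep{efromovich01,hoffmann08} needs this error to be small in the operator norm, so that a Neumann series converges. For instrumental variables, \citet{xia24} analysed the plug-in estimate under boundedness conditions. For sample covariance matrices, random matrix theory describes plug-in rules in much greater detail \citep{cheng22,cheng26,stark26}, but it relies on the structure of such matrices.

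Another line of work corrects the bias of the plug-in estimate. A first-order correction moves the threshold from $n\gg d^2$ to $n\gg d^{3/2}$ \citep{chang23,lin24}. Corrections of growing order go further \citep{robins08,koltchinskii23}. They replace the functional by its Taylor polynomial at a pilot estimate and estimate that polynomial without bias. For $A\mapsto A^{-1}$, this again requires the pilot to lie where the Neumann series converges.

We avoid expanding the inverse. By Cramer's rule,
\[
    A^{-1}\bb=\frac{\adj(A)\,\bb}{\det A}
\]
is a ratio of two polynomials, and we estimate each of them by a $U$-statistic. Two facts make this work. First, the variance of such a $U$-statistic depends on the noise only through its covariance, and it is monotone in that covariance. Dependent heavy-tailed noise is therefore no worse than a Gaussian matrix with independent entries, for which the variance can be computed. Second, a polynomial has no poles, so a very crude pilot suffices when its degree exceeds the sample size.

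Several ingredients are known. Unbiased estimation of polynomials goes back to \citet{halmos46} and \citet{hoeffding48}. \citet{bordenave22} used orthogonality of the minors of a matrix with i.i.d. entries to bound its spectral radius under two moments, and our variance computation extends theirs. \citet{derezinski19} observed that the determinant and the adjugate of a subsampled sum of rank-one matrices are unbiased, and used determinants as weights for averaging many independent solutions. Removing Gaussian bias with imaginary noise is an idea of \citet{stefanski89}.

\medskip
\noindent\textbf{Contribution.}\quad
Our results are stated in terms of effective dimensions $\sfp_2$ and $\sfp_1$, which are determined by a Kronecker-product bound on the covariance of $A_1$.
\begin{itemize}
    \item We prove the expansion $\widehat\btheta-\btheta^*\approx\bxi$ with relative remainder $\sqrt{(\sfp_2\vee1)/n}$, under second moments only (Theorem \ref{th:expansion}). Besides $\sfp_2\lesssim n$, we need one of three conditions: $d\leq n$, $\sfp_1\lesssim n$, or Gaussian noise. The operator need not be symmetric or positive, and its relative error need not be small in any norm.
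    \item We show that the remainder $\sqrt{\sfp_2/n}$ cannot be improved, for any real system and any covariance bound (Theorem \ref{th:lower}). Thus, under any of the three conditions, $\sfp_2$ is the critical dimension.
    \item For regression, we obtain the expansion of \citet{noskov25} for our estimate under a variance bound on quadratic forms, with a sample size linear in the effective dimensions (Corollary \ref{co:regression}).
    \item We give polynomial-time implementations for rank-one observations and for Gaussian noise.
\end{itemize}

\noindent\textbf{Notation.}\quad
We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. Transposition $^\top$ does not conjugate, $\rmi$ is the imaginary unit, and $\Var\,\eta=\E|\eta-\E\eta|^2$. For a polynomial $F$, the derivative $\nabla^kF(Z)[\cdot,\dots,\cdot]$ is a symmetric $k$-linear form. We put $(m)_k=m(m-1)\cdots(m-k+1)$. The letters $c,C,C_1,\dots$ denote positive universal constants, and $f\lesssim g$ means $f\leq Cg$.

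\medskip
\noindent\textbf{Paper organization.}\quad
Section \ref{sec:statistical} defines the estimate and states the results. Section \ref{sec:computational} deals with computation, and Section \ref{sec:examples} contains two examples. The two theorems are proved in Sections \ref{sec:proof_upper} and \ref{sec:proof_lower}. The remaining proofs are in the appendix.

\section{Statistical properties of the debiased Cramer estimate}
\label{sec:statistical}

We measure the noise as follows.

\begin{As}
    \label{as:noise}
    There are positive definite matrices $P,Q$ and a number $\sigma>0$ such that
    \begin{equation}
        \label{eq:kronecker}
        \Var\,\Tr(MA_1)\leq\|Q^{1/2}MP^{1/2}\|_\F^2\quad\text{for all }M\in\C^{d\times d},
    \end{equation}
    and $\Cov(\bb_1-A_1\btheta^*)\preceq\sigma^2P$.
\end{As}

Such $P,Q,\sigma$ exist for every law with two moments, so the role of the assumption is to fix the quantities in our bounds. The estimate does not use them. Inequality \eqref{eq:kronecker} says that the covariance of $A_1$ is dominated by that of $P^{1/2}WQ^{1/2}$, where $W$ has independent standard Gaussian entries. The entries of $A_1$ may be dependent, and $\bb_1$ may depend on $A_1$ in any way. If the data and $P,Q$ are real, it suffices to check \eqref{eq:kronecker} for real $M$. The effective dimensions are
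\begin{equation}
    \label{eq:dimensions}
    \sfp_2=\|G\|_\F^2\quad\text{and}\quad\sfp_1=\|G\|_*,\qquad\text{where}\quad G=Q^{1/2}H^{-1}P^{1/2}.
\end{equation}
Note that $\sfp_2\leq\sfp_1^2$. When \eqref{eq:kronecker} is an equality, $\sfp_1^2/n$ is the expected squared Frobenius norm of the relative error $H^{-1}(\bar A-H)$ in the most favourable basis. Arguments based on that norm therefore need $\sfp_1^2\lesssim n$.

We turn to the estimate. For a polynomial $F$, a sample $Z_1,\dots,Z_m$ and a centre $Z_0$, define
\begin{equation}
    \label{eq:u}
    \cU(F)=\sum_{k=0}^m\frac1{(m)_k}\sum_{j_1<\dots<j_k}\nabla^kF(Z_0)[Z_{j_1}-Z_0,\dots,Z_{j_k}-Z_0].
\end{equation}
This is the standard unbiased estimate of the Taylor polynomial of $F$ of order $m$ at $Z_0$, evaluated at $\E Z_1$.

\begin{Lem}
    \label{lem:centre}
    If $\deg F\leq m$, then $\cU(F)$ does not depend on $Z_0$.
\end{Lem}

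Given a linear functional $\cL$ on polynomials in $(A,\bb)$, consider the ratio
\begin{equation}
    \label{eq:ratio}
    \widetilde\btheta=\frac{\cL\big(\adj(A)\bb\big)}{\cL(\det A)},
\end{equation}
which we set to $\bzero$ if the denominator vanishes. The \emph{debiased Cramer estimate} $\widehat\btheta$ has three versions.
\begin{enumerate}[label=(\alph*)]
    \item If $d\leq n$, take $\cL=\cU$ on the whole sample and put $\widehat\btheta=\widetilde\btheta$.
    \item If $d$ is arbitrary and $n$ is even, take $\cL=\cU$ on one half of the sample, centred at the mean of the other half. Exchange the halves and average the two ratios.
    \item If $Z_1$ is Gaussian and $n$ is even, take $\cL(F)=F(\sum_jc_jZ_j)$, with $c_j=(1+\rmi)/n$ on one half and $c_j=(1-\rmi)/n$ on the other. Exchange the halves and average the two ratios.
\end{enumerate}
All three are real for real data, and none has a tuning parameter.

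\begin{Th}
    \label{th:expansion}
    There is a universal constant $C$ with the following property. Grant Assumption \ref{as:noise}, and let $\delta\in(0,1)$ and $\sfp\geq\sfp_2$ satisfy $n\geq C\sfp/\delta$. Let $\widehat\btheta$ be one of the estimates {\rm(a)--(c)}. In case {\rm(b)}, suppose also that $\sfp\geq1$ and $n\geq C\sfp_1/\sqrt\delta$. Then, for any matrix $B$ with $d$ columns, with probability at least $1-\delta$,
    \begin{equation}
        \label{eq:expansion}
        \big\|B(\widehat\btheta-\btheta^*-\bxi)\big\|\leq\frac C\delta\,\sqrt{\frac\sfp n}\cdot\frac{\sigma\|BH^{-1}P^{1/2}\|_\F}{\sqrt n}.
    \end{equation}
\end{Th}

The last factor in \eqref{eq:expansion} is the scale of the linear term. Indeed, $\E\|B\bxi\|^2\leq\sigma^2\|BH^{-1}P^{1/2}\|_\F^2/n$, with equality if $\Cov(\bb_1-A_1\btheta^*)=\sigma^2P$. Hence $\sqrt{\sfp/n}$ is a relative remainder. It is the same for the norm of the error and for a single coordinate, where a bias would be most visible. The next theorem shows that its order is optimal for each system separately.

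\begin{Th}
    \label{th:lower}
    Fix $n\geq1$, $\sigma>0$, a nonzero $\bv\in\R^d$, an invertible real $H$, and real positive definite $P,Q$. For any estimate $\breve\btheta$, which may depend on all these quantities, there is a Gaussian law with $\E A_1=H$ that satisfies Assumption \ref{as:noise} and under which
    \[
        \p\left(\big|\bv^\top(\breve\btheta-\btheta^*-\bxi)\big|\geq\frac1{60}\sqrt{\frac{\sfp_2}n\wedge1}\cdot\frac{\sigma\|\bv^\top H^{-1}P^{1/2}\|}{\sqrt n}\right)\geq\frac1{25}.
    \]
\end{Th}

The two theorems identify the critical dimension. Consider a sequence of real problems with $n\to\infty$ in which $d\leq n$, or $\sfp_1=o(n)$, or the noise is Gaussian. Then an expansion of $\bv^\top\btheta^*$ with a negligible relative remainder, uniformly over the laws satisfying Assumption \ref{as:noise}, is possible \emph{if and only if} $\sfp_2=o(n)$. Suppose that this holds, that $\bv^\top\bxi$ satisfies the Lindeberg condition, and that its variance is of the same order as its upper bound above. Then $\bv^\top\widehat\btheta$ is asymptotically normal, with the same variance as in a fixed dimension.

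We now return to regression. Let $(\bX_j,Y_j)$ be i.i.d. copies of $(\bX,Y)\in\R^d\times\R$, and let $\Sigma=\E\bX\bX^\top$ have eigenvalues $\sigma_1\geq\dots\geq\sigma_d>0$. Put $\btheta^\circ=\Sigma^{-1}\E\bX Y$ and $\varepsilon=Y-\bX^\top\btheta^\circ$, so the model may be misspecified. Suppose that, for some $K\geq1$ and $\sigma_0>0$,
\begin{equation}
    \label{eq:design}
    \Var(\bX^\top M\bX)\leq K\|\Sigma^{1/2}M\Sigma^{1/2}\|_\F^2\ \text{ for all }M,\qquad\E\,\varepsilon^2\bX\bX^\top\preceq\sigma_0^2\Sigma .
\end{equation}
These are the second-moment consequences of Assumptions 2.1 and 2.2 in \citep{noskov25}. The first holds with a constant $K$ if, for instance, $\Sigma^{-1/2}\bX$ has independent centred coordinates with bounded fourth moments. Following that paper, denote $\widehat\Sigma=n^{-1}\sum_j\bX_j\bX_j^\top$, $\bU=n^{-1}\sum_j\bX_j\varepsilon_j$, and
\[
    \bb_\lambda=-2\lambda(\Sigma^2+2\lambda I_d)^{-1}\btheta^\circ,\qquad
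    \bzeta=\Sigma\bU-\Sigma(\widehat\Sigma-\Sigma)\bb_\lambda-(\widehat\Sigma-\Sigma)\Sigma\bb_\lambda .
\]

\begin{Co}
    \label{co:regression}
    Assume \eqref{eq:design} and fix $\delta\in(0,1)$.
    \begin{enumerate}[label=(\roman*)]
        \item If $n\geq CKd/\delta$, then for any $B$ the least squares estimate satisfies, with probability at least $1-\delta$,
        \[
            \big\|B(\widehat\btheta{}^{(LS)}-\btheta^\circ-\Sigma^{-1}\bU)\big\|\leq\frac{C\sigma_0\sqrt{Kd}}{\delta n}\,\|B\Sigma^{-1/2}\|_\F .
        \]
        \item Let $\lambda>0$ and $D_q=\sum_k\big(\sigma_k^2/(\sigma_k^2+2\lambda)\big)^{q/2}$. Let $\widehat\btheta$ be the real part of estimate {\rm(b)} for $A_j=\bX_j\bX_j^\top+\rmi\sqrt{2\lambda}\,I_d$ and $\bb_j=\bX_jY_j$. If $n\geq C(KD_2+1)/\delta$ and $n\geq CD_1\sqrt{K/\delta}$, then, with probability at least $1-\delta$,
        \[
            \Big\|\Sigma^{1/2}\Big(\widehat\btheta-\btheta^\circ-\bb_\lambda-(\Sigma^2+2\lambda I_d)^{-1}\bzeta\Big)\Big\|\leq\frac{C\sigma_\lambda\sqrt{D_2(KD_2+1)}}{\delta n},
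        \]
        where $\sigma_\lambda^2=\sigma_0^2+K\|\Sigma^{1/2}\bb_\lambda\|^2+K\|\Sigma^{3/2}\bb_\lambda\|^2/(2\lambda)$.
    \end{enumerate}
\end{Co}

The leading terms in (ii) are those of Theorems 2.3 and 2.4 in \citep{noskov25}, although the estimate is different. With $r=\Tr(\Sigma)/\|\Sigma\|$, those theorems require $r^2\lesssim n$ and $\lambda\gtrsim K\|\Sigma\|^2r/n$. Since $D_2\leq r\|\Sigma\|^2/(2\lambda)$ and $D_1\leq r\|\Sigma\|/\sqrt{2\lambda}$, these requirements imply ours, up to constants, at a fixed confidence level. For $\Sigma=I_d$ and constant $K$, the condition $d^2\lesssim n$ becomes $d\lesssim n$, and $\lambda$ is unrestricted.

\begin{Rem}
    \normalfont
    The results have the following limitations.
    \begin{enumerate}[label=(\roman*)]
        \item We do not know whether $\sfp_1\lesssim n$ is necessary for non-Gaussian noise with $d>n$.
        \item A Kronecker bound can be crude. For one-hot or multivariate Student designs, $K$ is of order $d$, and Corollary \ref{co:regression}(i) needs $d^2\lesssim n$. Methods based on the operator norm can do better for such designs.
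        \item Theorem \ref{th:lower} concerns the expansion and not the risk. A condition like $\sfp_2\lesssim n$ is nevertheless needed for general risk bounds too: the minimax prediction risk in regression with Gaussian design is infinite for $d\geq n-1$ \citep{mourtada22}.
        \item The dependence on $1/\delta$ is polynomial, whereas it is logarithmic in \citep{noskov25}.
    \end{enumerate}
\end{Rem}

\section{Computational aspects}
\label{sec:computational}

For real data, estimate (c) is the real part of the solution of one complex linear system. Estimates (a) and (b) involve the sum \eqref{eq:u}, which has exponentially many terms, and we do not know how to evaluate it efficiently in general. In regression and in just-identified instrumental variable models, however, each observation has rank one up to a known penalty. In that case the sum collapses.

\begin{Prop}
    \label{prop:rank_one}
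    Let $Z_j=Z^\diamond+R_j$, where $Z^\diamond$ is a known pair and $R_j=(\bu_j\bw_j^\top,\bu_jy_j)$. Write $Z_0=Z^\diamond+R_0$ and $\bar R=(R_1+\dots+R_m)/m$. If $F$ is $\det A$ or a coordinate of $\adj(A)\bb$, then
    \begin{equation}
        \label{eq:rank_one}
        \cU(F)=\sum_{k+l\leq m}\frac{m^k}{(m)_k}\;[s^kt^l]\,F(Z_0+s\bar R-tR_0),
    \end{equation}
    where $[s^kt^l]$ extracts a coefficient. In particular, if $Z^\diamond=0$ and $d\leq n$, then the denominator of estimate {\rm(a)} is nonzero exactly when $\bar A$ is invertible, and the estimate is then $\bar A^{-1}\bar\bb$.
\end{Prop}

The polynomial in \eqref{eq:rank_one} has degree at most $d$ in $(s,t)$. We can therefore evaluate the determinant and the adjugate on a $(d+1)\times(d+1)$ grid, interpolate, and reweight the coefficients. This takes polynomially many arithmetic operations. We make no claim about numerical stability.

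The last part of the proposition means that Theorem \ref{th:expansion} applies, as it stands, to the usual least squares and just-identified instrumental variable estimates.

\section{Examples}
\label{sec:examples}

\noindent\textbf{A divergent Neumann series.}\quad
Let $h=n^{-1/4}$, $\ell=\lceil n^{9/10}\rceil$ and $q=\ell^2$. Let $\bg_j\in\R^q$ have independent symmetric $\pm1$ entries, and put
\[
    A_j=\begin{pmatrix}h&\bg_j^\top\\ \bg_j&\ell I_q\end{pmatrix},\qquad\bb_j=\begin{pmatrix}h\\ \bzero\end{pmatrix}.
\]
Then $\theta_1^*=1$, and Assumption \ref{as:noise} holds with $P=I$, $Q=2I$ and $\sigma=1$. The effective dimensions are $\sfp_2=2(\sqrt n+1)$ and $\sfp_1=\sqrt2\,(n^{1/4}+\ell)=o(n)$. Since $\xi_1=0$, Theorem \ref{th:expansion} gives $\widehat\theta_1=1+O_{\p}(n^{-1/2})$ for estimate (b).

On the other hand, $n\|\bar\bg\|^2/q\to1$ in probability. The first coordinate of the plug-in estimate is $h/(h-\|\bar\bg\|^2/\ell)$, which tends to $0$. The nonzero eigenvalues of $H^{-1}(\bar A-H)$ are $\pm\|\bar\bg\|/\sqrt{h\ell}$, and they grow like $n^{3/40}$. So the relative error of the operator is large in every operator norm.

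\medskip
\noindent\textbf{Overdetermined systems.}\quad
Let $(T_j,\by_j)\in\R^{q\times d}\times\R^q$ be i.i.d., with $T=\E T_1$ and $\E\by_1=T\btheta^\circ$. Suppose that $T^\top T\succeq I_d$, that $\Var\,\Tr(MT_1)\leq\|M\|_\F^2$ for all $M$, and that $\Cov(\by_1-T_1\btheta^\circ)\preceq\sigma^2I_q$. With $T^+=(T^\top T)^{-1}T^\top$, the square system
\[
    A_j=\begin{pmatrix}I_q&T_j\\ T_j^\top&O\end{pmatrix},\quad\bb_j=\begin{pmatrix}\by_j\\ \bzero\end{pmatrix}
    \qquad\text{has}\qquad
    H^{-1}=\begin{pmatrix}I_q-TT^+&(T^+)^\top\\ T^+&-(T^\top T)^{-1}\end{pmatrix},\quad\btheta^*=\begin{pmatrix}\bzero\\ \btheta^\circ\end{pmatrix}.
\]
We may take $P=I$ and $Q=2I$, so $\sfp_2\leq6q$. Let $n\geq Cq/\delta$, and let $\widehat\btheta$ be the second block of estimate (a). For any $\bv\in\R^d$, with probability at least $1-\delta$,
\[
    \big|\bv^\top\big(\widehat\btheta-\btheta^\circ-T^+(\bar\by-\bar T\btheta^\circ)\big)\big|\leq\frac{C\sigma\sqrt q}{\delta n}\,\|\bv^\top T^+\| .
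\]
Thus $q=o(n)$ equations are allowed, for any number $d\leq q$ of unknowns and under two moments. Plug-in least squares has the familiar many-instruments bias of order $q/n$ \citep{bekker94} and in general needs $q=o(\sqrt n)$.

\section{Proof of Theorem \ref{th:expansion}}
\label{sec:proof_upper}

Fix one of the functionals $\cL$ used in (a)--(c), and associate weights $c_j$ with it. In case (a), $c_j=1/n$. In case (b), $c_j=2/n$ on the half that enters \eqref{eq:u} as the sample, and $c_j=0$ on the other half. In case (c) the weights are already defined. In all cases,
\begin{equation}
    \label{eq:weights}
    \sum_jc_j=1\qquad\text{and}\qquad\sum_j|c_j|^2\leq\frac2n .
\end{equation}
Let $\widetilde A=\sum_jc_jA_j$. The theorem rests on one lemma about determinants.

\begin{Lem}
    \label{lem:determinant}
    Assume \eqref{eq:kronecker}, and let $\sfp_2\leq\sfp\leq n/(16e^2)$, with $\sfp\geq1$ in case {\rm(b)}. Then there is an event $\cE$ such that
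    \[
        \E\left[\Big|\frac{\cL(\det A)}{\det H}-1-\Tr\big(H^{-1}(\widetilde A-H)\big)\Big|^2\,{\bf1}_\cE\right]\leq\frac{C\sfp^2}{n^2}.
    \]
    Here $\p(\cE)=1$ in cases {\rm(a)} and {\rm(c)}, and $\p(\cE)\geq1-C\sfp_1^2/n^2$ in case {\rm(b)}.
\end{Lem}

We will use twice that $\cL$ commutes with linear maps. That is, if $\Phi$ is linear, then $\cL(F\circ\Phi)$ computed from the $Z_j$ equals $\cL(F)$ computed from the $\Phi(Z_j)$. This follows from the chain rule.

\subsection{Proof of Lemma \ref{lem:determinant}}

\noindent\textbf{Step 1: change of bases.}\quad
Write $G=V_1UV_2$, where $V_1,V_2$ are unitary and $U={\rm diag}(u_1,\dots,u_d)$ is positive. Put $L=U^{1/2}V_2P^{-1/2}$ and $R=Q^{-1/2}V_1U^{1/2}$. Then $LHR=I_d$, so that $\det(LAR)=\det A/\det H$. By \eqref{eq:kronecker}, the centred matrices $N_j=L(A_j-H)R$ satisfy
\begin{equation}
    \label{eq:balanced}
    \E|\Tr(MN_1)|^2\leq\|Q^{1/2}RMLP^{1/2}\|_\F^2=\|U^{1/2}MU^{1/2}\|_\F^2 .
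\end{equation}
Also $\Tr N_j=\Tr(H^{-1}(A_j-H))$. We may thus assume that $A_j=I_d+N_j$. Note that $\Tr\,U=\sfp_1$ and $\Tr\,U^2=\sfp_2$.

\medskip
\noindent\textbf{Step 2: derivatives of the determinant.}\quad
For a matrix $S$ and $0\leq k\leq d$, let $\pi_k(S)$ be the product of its $d-k$ largest singular values. We claim that
\begin{equation}
    \label{eq:derivative}
    \E\big|\nabla^k\det(S)[N_1,\dots,N_k]\big|^2\leq k!\;\sfp^k\,\pi_k(S)^2 .
\end{equation}
Derivatives of order $k>d$ vanish.

The form in \eqref{eq:derivative} is linear in each of its independent arguments. By \eqref{eq:balanced}, its second moment does not decrease when we replace the $N_j$, one at a time, by $U^{1/2}W_jU^{1/2}$, where the $W_j$ have independent standard Gaussian entries. By continuity, we may take $S$ invertible. Put $T=U^{1/2}S^{-1}U^{1/2}$. The Cauchy--Binet formula gives
\[
    \det(S+U^{1/2}WU^{1/2})=\det S\cdot\det(I_d+TW)=\det S\sum_{|I|=|J|}\det T_{I,J}\,\det W_{J,I}.
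\]
A minor of order $k$ has $k!$ monomials. In the $k$-th derivative at $W=O$, the factors of each monomial are distributed among $W_1,\dots,W_k$ in $k!$ ways. All products obtained in this way, over all $I$ and $J$, are distinct and hence orthonormal. The left side of \eqref{eq:derivative} is therefore at most
\[
    (k!)^2\,|\det S|^2\,\|\Lambda^kT\|_\F^2,
\]
where $\Lambda^kT$ is the matrix of all minors of order $k$.

The map $\Lambda^k$ is multiplicative. H\"older's inequality for Schatten norms, with exponents $4,\infty,4$, yields
\[
    \|\Lambda^kT\|_\F^2\leq\|\Lambda^kS^{-1}\|^2\sum_{|I|=k}\prod_{i\in I}u_i^2\leq\|\Lambda^kS^{-1}\|^2\,\frac{\sfp_2^k}{k!}.
\]
Since $|\det S|\,\|\Lambda^kS^{-1}\|=\pi_k(S)$, this proves \eqref{eq:derivative}.

Clearly $\pi_k(I_d)=1$. For a general $S$, apply $s^2\leq e^{s^2-1}$ to the $d-k$ largest singular values, and use $s^2-1\geq-1$ for the other $k$. We get
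\begin{equation}
    \label{eq:pi}
    \pi_k(S)^2\leq\exp\big(\|S\|_\F^2-d+k\big).
\end{equation}

\medskip
\noindent\textbf{Step 3: case (a).}\quad
For a polynomial $F$, a sample of size $m$ and $0\leq k\leq m$, define
\[
    \cU_k(F)=\frac1{(m)_k}\sum_{j_1<\dots<j_k}\nabla^kF(I_d)[N_{j_1},\dots,N_{j_k}].
\]
Summands with different index sets are orthogonal, since the $N_j$ are independent and centred. Moreover, $(m)_k\geq(m!)^{k/m}\geq(m/e)^k$. Hence the $\cU_k(F)$ are orthogonal, and
\begin{equation}
    \label{eq:hoeffding}
    \E|\cU_k(F)|^2=\frac{\E|\nabla^kF(I_d)[N_1,\dots,N_k]|^2}{k!\,(m)_k}
    \leq\Big(\frac em\Big)^k\,\frac{\E|\nabla^kF(I_d)[N_1,\dots,N_k]|^2}{k!}.
\end{equation}
For $F=\det$ we have $\cU_0(F)=1$ and $\cU_1(F)=\Tr(\widetilde A-I_d)$. For $m\in\{n,n/2\}$, inequalities \eqref{eq:derivative} and \eqref{eq:hoeffding} give
\begin{equation}
    \label{eq:main_sum}
    \E\Big|\sum_{k=2}^m\cU_k(\det)\Big|^2\leq\sum_{k\geq2}\Big(\frac{e\sfp}m\Big)^k\leq\frac{C\sfp^2}{n^2}.
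\end{equation}
In case (a), $m=n\geq d$. Lemma \ref{lem:centre} lets us centre at $I_d$, so $\cL(\det)=\sum_{k\leq m}\cU_k(\det)$. The claim follows from \eqref{eq:main_sum}.

\medskip
\noindent\textbf{Step 4: case (b).}\quad
Now $m=n/2$, and the centre is $S_0=I_d+N_0$, where $N_0$ is the mean of the noise over the other half. By \eqref{eq:balanced},
\[
    \E|\Tr N_0|^2\leq\frac{\sfp_2}m\leq\frac{\sfp_1^2}m
    \qquad\text{and}\qquad
    \E\|N_0\|_\F^2\leq\frac{\sfp_1^2}m .
\]
By Markov's inequality, the event
\[
    \cE=\big\{|\Tr N_0|\leq m/12,\ \ \|N_0\|_\F^2\leq m/18\big\}
\]
has probability at least $1-162\,\sfp_1^2/m^2$. For the rest of this step we condition on $N_0$ and work on $\cE$.

Let $F_m$ be the Taylor polynomial of $\det$ of order $m$ at $S_0$. By \eqref{eq:u}, $\cL(\det)=\cU(F_m)$. Lemma \ref{lem:centre} applies to $F_m$, so
\begin{equation}
    \label{eq:split}
    \cL(\det)=\sum_{k=0}^m\cU_k(\det)-\sum_{k=0}^m\cU_k(\det-F_m).
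\end{equation}
The first sum is handled by \eqref{eq:main_sum}.

For the second sum, note that $(\det-F_m)(A)$ is the sum of the coefficients of $t^j$, $j>m$, in $\det(S_0+t(A-S_0))$. Differentiate $k$ times in $A$ at $I_d$. Then $\nabla^k(\det-F_m)(I_d)[N_1,\dots,N_k]$ is the sum of the coefficients of $t^j$, $j>m$, in
\[
    \varphi(t)=t^k\,\nabla^k\det\big(I_d+(1-t)N_0\big)[N_1,\dots,N_k].
\]
If $|t|=2$, then
\[
    \|I_d+(1-t)N_0\|_\F^2-d\leq6|\Tr N_0|+9\|N_0\|_\F^2\leq m .
\]
Hence \eqref{eq:derivative} and \eqref{eq:pi} give $\E|\varphi(t)|^2\leq k!\,(4e\sfp)^ke^m$ on this circle. By Cauchy's formula, the $L_2$-norm of the $j$-th coefficient is at most $2^{-j}$ times the square root of this bound. Summing over $j>m$, we obtain
\[
    \E\big|\nabla^k(\det-F_m)(I_d)[N_1,\dots,N_k]\big|^2\leq k!\,(4e\sfp)^k\,(e/4)^m .
\]
By \eqref{eq:hoeffding}, the second moment of the second sum in \eqref{eq:split} is at most
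\[
    \Big(\frac e4\Big)^m\sum_{k\geq0}\Big(\frac{4e^2\sfp}m\Big)^k\leq2\Big(\frac e4\Big)^m\leq\frac C{n^2}.
\]
Since $\sfp\geq1$, this proves the claim.

\medskip
\noindent\textbf{Step 5: case (c).}\quad
We have $N=\sum_jc_jN_j=N'+\rmi N''$, where $N'$ and $N''$ are half the sum and half the difference of the two half-sample means. They are independent, centred, Gaussian and identically distributed, so $N$ is circularly symmetric. Consequently, homogeneous polynomials in $N$ of different degrees are orthogonal. Also, in Wick's formula only pairings of an entry of $N$ with a conjugated entry contribute. Since $\sum_j|c_j|^2=2/n$, for any symmetric $k$-linear form $\Psi$ we get
\[
    \E\big|\Psi[N,\dots,N]\big|^2=k!\,(2/n)^k\,\E\big|\Psi[N_1,\dots,N_k]\big|^2 .
\]
The part of degree $k$ of $\det(I_d+N)$ is $\nabla^k\det(I_d)[N,\dots,N]/k!$. By \eqref{eq:derivative}, its second moment is at most $(2\sfp/n)^k$. Summing over $k\geq2$ completes the proof. \hfill$\square$

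\subsection{From determinants to solutions}

\noindent\textbf{Step 1: a rank-one modification.}\quad
Fix a nonzero $\bv\in\C^d$. Put $s=\|\bv^\top H^{-1}P^{1/2}\|$ and $\tau=\sqrt\sfp/(\sigma s)$, and define
\[
    A_j'=A_j+\tau(\bb_j-A_j\btheta^*)\bv^\top .
\]
These matrices are linear functions of the $Z_j$ and have mean $H$. By Assumption \ref{as:noise},
\[
    \Var\,\Tr(MA_1')\leq2\|Q^{1/2}MP^{1/2}\|_\F^2+2\tau^2\sigma^2\|\bv^\top MP^{1/2}\|^2 .
\]
So they satisfy \eqref{eq:kronecker} with $Q$ replaced by $2Q+2\tau^2\sigma^2\,\overline\bv\bv^\top$, where $\overline\bv$ is the complex conjugate of $\bv$.

The corresponding matrix in \eqref{eq:dimensions} has the same singular values as $\sqrt2\,G$ with the row $\sqrt2\,\tau\sigma\bv^\top H^{-1}P^{1/2}$ appended. That row has norm $\sqrt{2\sfp}$. The effective dimensions of the $A_j'$ therefore satisfy
\begin{equation}
    \label{eq:new_dimensions}
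    \sfp_2'\leq4\sfp\qquad\text{and}\qquad\sfp_1'\leq\sqrt2\,(\sfp_1+\sqrt\sfp).
\end{equation}

Let $\Delta$ and $\Delta'$ be the values of $\cL(\det)/\det H$ for the $A_j$ and the $A_j'$, respectively. Apply $\cL$ to the polynomial identity
\[
    \det\big(A+\tau(\bb-A\btheta^*)\bv^\top\big)=\det A+\tau\bv^\top\big(\adj(A)\bb-\det(A)\,\btheta^*\big).
\]
Whenever $\Delta\neq0$, the ratio \eqref{eq:ratio} then satisfies
\begin{equation}
    \label{eq:difference}
    \Delta'-\Delta=\tau\,\Delta\,\bv^\top(\widetilde\btheta-\btheta^*).
\end{equation}

\medskip
\noindent\textbf{Step 2: one linear functional.}\quad
Let $\eta=\Tr(H^{-1}(\widetilde A-H))$ and $\widetilde\bxi=\sum_jc_jH^{-1}(\bb_j-A_j\btheta^*)$. The linear terms of $\Delta$ and $\Delta'$ in Lemma \ref{lem:determinant} are $\eta$ and $\eta+\tau\bv^\top\widetilde\bxi$. By Assumption \ref{as:noise} and \eqref{eq:weights},
\[
    \E|\eta|^2\leq\frac{2\sfp}n\qquad\text{and}\qquad\E|\bv^\top\widetilde\bxi|^2\leq\frac{2\sigma^2s^2}n .
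\]
Apply the lemma to both samples, with $4\sfp$ in place of $\sfp$. By \eqref{eq:new_dimensions}, the exceptional events in case (b) have probability $\lesssim(\sfp_1^2+\sfp)/n^2$. This is at most $\delta/8$ if the constant in the theorem is large enough. By Chebyshev's inequality, with probability at least $1-\delta/4$,
\[
    |\Delta-1-\eta|+|\Delta'-1-\eta-\tau\bv^\top\widetilde\bxi|\leq\frac{C_1\sfp}{n\sqrt\delta},\qquad
    |\eta|\leq C_1\sqrt{\frac\sfp{n\delta}},\qquad
    |\bv^\top\widetilde\bxi|\leq\frac{C_1\sigma s}{\sqrt{n\delta}} .
\]
On this event $|\Delta-1|\leq2C_1\sqrt{\sfp/(n\delta)}\leq1/2$, again for a large enough constant in the theorem. Identity \eqref{eq:difference} gives
\[
    \big|\bv^\top(\widetilde\btheta-\btheta^*-\widetilde\bxi)\big|
    \leq\frac2\tau\,\big|\Delta'-\Delta-\tau\bv^\top\widetilde\bxi\big|+2|\Delta-1|\,|\bv^\top\widetilde\bxi|
    \leq\frac{C_2\sigma s\sqrt\sfp}{\delta n}.
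\]
In case (a), $\widetilde\bxi=\bxi$. In cases (b) and (c), the two vectors $\widetilde\bxi$ average to $\bxi$. Put $\brho=\widehat\btheta-\btheta^*-\bxi$ and $\omega=C_2\sigma\sqrt\sfp/(\delta n)$. We have shown that
\begin{equation}
    \label{eq:weak}
    \p\big(|\bv^\top\brho|>\omega\,\|\bv^\top H^{-1}P^{1/2}\|\big)\leq\delta/2\qquad\text{for every }\bv\in\C^d .
\end{equation}

\medskip
\noindent\textbf{Step 3: norms.}\quad
Let $\bg$ be a standard complex Gaussian vector independent of the data. Put $\bv=B^\top\bg$ and $\beta=\|BH^{-1}P^{1/2}\|_\F$. Given the data, $|\bv^\top\brho|\geq\|B\brho\|/2$ with probability at least $e^{-1/4}>3/4$. By Markov's inequality, $\|\bv^\top H^{-1}P^{1/2}\|\leq2\beta$ with probability at least $3/4$.

If $\|B\brho\|>4\omega\beta$, the event in \eqref{eq:weak} thus has conditional probability at least $1/2$. By Fubini's theorem, $\p(\|B\brho\|>4\omega\beta)\leq\delta$. This is \eqref{eq:expansion}. \hfill$\square$

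\section{Proof of Theorem \ref{th:lower}}
\label{sec:proof_lower}

\noindent\textbf{Step 1: a family of laws.}\quad
Let $W_j$ and $\bw_j$ have independent standard Gaussian entries. For $\btheta\in\R^d$, put
\[
    A_j=H+P^{1/2}W_jQ^{1/2},\qquad\bb_j=H\btheta+\frac\sigma{\sqrt2}\,P^{1/2}\bw_j .
\]
Then $\btheta^*=\btheta$, inequality \eqref{eq:kronecker} is an equality, and $\Cov(\bb_1-A_1\btheta)=(\sigma^2/2+\|Q^{1/2}\btheta\|^2)P$. Assumption \ref{as:noise} thus holds whenever $\|Q^{1/2}\btheta\|^2\leq\sigma^2/2$.

Let $S=H^{-1}P(H^{-1})^\top$ and $\alpha=\big(1\wedge(n/\sfp_2)\big)/100$. Draw $\btheta$ from $\mathcal N\big(\bzero,\alpha\sigma^2S/(2n)\big)$. Since $\E\|Q^{1/2}\btheta\|^2=\alpha\sigma^2\sfp_2/(2n)\leq\sigma^2/200$, the constraint fails with probability at most $1/100$.

\medskip
\noindent\textbf{Step 2: the posterior.}\quad
The $A_j$ carry no information on $\btheta$, and $H^{-1}\bar\bb\sim\mathcal N\big(\btheta,\sigma^2S/(2n)\big)$ is sufficient. The posterior of $\btheta$ is therefore Gaussian, with covariance
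\[
    \frac\alpha{1+\alpha}\cdot\frac{\sigma^2S}{2n}\succeq\frac{\alpha\sigma^2S}{4n}.
\]
By \eqref{eq:linear},
\[
    \bv^\top(\btheta+\bxi)=\bv^\top H^{-1}\bar\bb-\bv^\top H^{-1}(\bar A-H)\btheta .
\]
Given the data, this quantity is Gaussian with variance at least
\[
    V=\frac{\alpha\sigma^2}{4n}\,\big\|\bv^\top H^{-1}(\bar A-H)H^{-1}P^{1/2}\big\|^2 .
\]
So, with conditional probability at least $3/5$, it differs from $\bv^\top\breve\btheta$ by at least $\sqrt V/2$.

\medskip
\noindent\textbf{Step 3: final bound.}\quad
Put $s=\|\bv^\top H^{-1}P^{1/2}\|$. Then $V$ has the law of $\alpha\sigma^2s^2\|\bg^\top G\|^2/(4n^2)$, where $\bg$ is standard Gaussian. We have $\E\|\bg^\top G\|^2=\sfp_2$ and $\E\|\bg^\top G\|^4\leq3\sfp_2^2$. By the Paley--Zygmund inequality, $\|\bg^\top G\|^2\geq\sfp_2/2$ with probability at least $1/12$, and then
\[
    V\geq\frac{\sigma^2s^2}{800\,n}\Big(\frac{\sfp_2}n\wedge1\Big).
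\]
Since $2\sqrt{800}<60$, the event in the theorem has probability at least $1/20$ on average over the prior. Discarding the values of $\btheta$ that violate the constraint costs at most $1/100$. Hence some admissible $\btheta$ gives probability at least $1/25$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bekker(1994)]{bekker94}
P.~A. Bekker. Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62:657--681, 1994.

\bibitem[Bordenave et~al.(2022)]{bordenave22}
C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields}, 182:1163--1181, 2022.

\bibitem[Chang et~al.(2023)]{chang23}
W.~Chang, A.~K. Kuchibhotla, and A.~Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.

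\bibitem[Cheng(2026)]{cheng26}
C.~Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

\bibitem[Cheng and Montanari(2022)]{cheng22}
C.~Cheng and A.~Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.

\bibitem[Derezi\'nski and Mahoney(2019)]{derezinski19}
M.~Derezi\'nski and M.~W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Efromovich and Koltchinskii(2001)]{efromovich01}
S.~Efromovich and V.~Koltchinskii. On inverse problems with unknown operators. \emph{IEEE Trans. Inform. Theory}, 47:2876--2894, 2001.

\bibitem[Halmos(1946)]{halmos46}
P.~R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43, 1946.

\bibitem[Hoeffding(1948)]{hoeffding48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

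\bibitem[Hoffmann and Reiss(2008)]{hoffmann08}
M.~Hoffmann and M.~Reiss. Nonlinear estimation for linear inverse problems with error in the operator. \emph{Ann. Statist.}, 36:310--336, 2008.

\bibitem[Koltchinskii and Li(2023)]{koltchinskii23}
V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

\bibitem[Lin et~al.(2024)]{lin24}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Mourtada(2022)]{mourtada22}
J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50:2157--2178, 2022.

\bibitem[Noskov et~al.(2025)]{noskov25}
F.~Noskov, N.~Puchkin, and V.~Spokoiny. Dimension-free bounds in high-dimensional linear regression via error-in-operator approach. arXiv:2502.15437, 2025.

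\bibitem[Robins et~al.(2008)]{robins08}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. IMS, 2008.

\bibitem[Spokoiny(2025)]{spokoiny25}
V.~Spokoiny. Estimation and inference in error-in-operator model. arXiv:2504.11834, 2025.

\bibitem[Stark and D\"ornemann(2026)]{stark26}
T.~Stark and N.~D\"ornemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

\bibitem[Stefanski(1989)]{stefanski89}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.

\bibitem[Xia et~al.(2024)]{xia24}
E.~Xia, M.~J. Wainwright, and W.~Newey. Instrumental variables: a non-asymptotic viewpoint. arXiv:2410.02015, 2024.

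\end{thebibliography}

\appendix

\section{Properties of the functional $\cU$}

\subsection{Proof of Lemma \ref{lem:centre}}

Powers of linear forms span the polynomials, so it suffices to take $F=f^r$ with $f$ linear and $r\leq m$. Put $x_j=f(Z_j)$. Then \eqref{eq:u} becomes
\[
    \cU(F)=\sum_{k=0}^r\binom rk\,x_0^{r-k}\,\binom mk^{-1}\sum_{|I|=k}\,\prod_{j\in I}(x_j-x_0).
\]
We get the same expression by expanding $\prod_{j\in J}\big(x_0+(x_j-x_0)\big)$ and averaging over all sets $J\subseteq\{1,\dots,m\}$ of size $r$. Hence $\cU(F)$ is the average of $\prod_{j\in J}x_j$, which does not involve $Z_0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:rank_one}}

Each $F$ in the statement is the determinant of $A$, or of $A$ with one column replaced by $\bb$. Adding a multiple of $R_j$ changes that matrix by a matrix of rank at most one. So $F$ is affine along $R_j$, and any derivative of $F$ with $R_j$ in two of its arguments vanishes.

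Write $Z_j-Z_0=R_j-R_0$ in \eqref{eq:u} and expand by multilinearity. The terms with $k$ arguments of the form $R_j$, $j\geq1$, and $l$ arguments $-R_0$ add up to
\[
    \frac1{k!\,l!\,(m)_k}\sum_{j_1,\dots,j_k\text{ distinct}}\nabla^{k+l}F(Z_0)[R_{j_1},\dots,R_{j_k},-R_0,\dots,-R_0].
\]
By the previous paragraph, the restriction to distinct indices can be dropped. The expression is then the $(k,l)$ term of \eqref{eq:rank_one}.

If $Z^\diamond=0$ and $d\leq n$, choose $Z_0=0$. All the polynomials $F$ are homogeneous of degree $d$, so $\cU(F)=n^dF(\bar A,\bar\bb)/(n)_d$. The common factor cancels in \eqref{eq:ratio}. \hfill$\square$

\section{Proof of Corollary \ref{co:regression}}

Take $A_j=\bX_j\bX_j^\top+\rmi\tau I_d$ and $\bb_j=\bX_jY_j$, with $\tau=0$ in (i) and $\tau=\sqrt{2\lambda}$ in (ii). By \eqref{eq:design}, inequality \eqref{eq:kronecker} holds with $P=\Sigma$ and $Q=K\Sigma$. Put $\bh=\btheta^\circ-\btheta^*$. Since $\rmi\tau\btheta^*=\Sigma\bh$, the residual is
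\[
    \br=\bb_1-A_1\btheta^*=\bX_1\varepsilon_1+(\bX_1\bX_1^\top-\Sigma)\bh .
\]
Condition \eqref{eq:design} with $M=\bh\bx^\top$ gives $\E|\bx^\top\br|^2\leq\sigma^2\|\Sigma^{1/2}\bx\|^2$ for all $\bx\in\C^d$, where $\sigma^2=2\sigma_0^2+2K\|\Sigma^{1/2}\bh\|^2$. Thus Assumption \ref{as:noise} holds.

In (i) we have $\bh=\bzero$, $\sfp_2=Kd$ and $\bxi=\Sigma^{-1}\bU$. By Proposition \ref{prop:rank_one}, estimate (a) is least squares whenever its denominator is nonzero. The proof of Theorem \ref{th:expansion} shows that the denominator vanishes with probability at most $\delta/4$. It remains to apply the theorem with $\delta/2$ in place of $\delta$.

In (ii) the singular values of $G$ are $\sqrt K\sigma_k/\sqrt{\sigma_k^2+2\lambda}$, so $\sfp_2=KD_2$ and $\sfp_1=\sqrt KD_1$. Moreover,
\[
    H^{-1}=(\Sigma^2+2\lambda I_d)^{-1}(\Sigma-\rmi\tau I_d)
    \qquad\text{and}\qquad
    \bh=\rmi\tau H^{-1}\btheta^\circ=-\bb_\lambda-\frac\rmi\tau\,\Sigma\bb_\lambda .
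\]
It follows that $\sigma^2=2\sigma_\lambda^2$ and ${\rm Re}\,\btheta^*=\btheta^\circ+\bb_\lambda$, while
\[
    {\rm Re}\,\bxi={\rm Re}\,H^{-1}\big(\bU+(\widehat\Sigma-\Sigma)\bh\big)=(\Sigma^2+2\lambda I_d)^{-1}\bzeta .
\]
Apply Theorem \ref{th:expansion} with $\sfp=KD_2+1$ and $B=\Sigma^{1/2}$, for which $\|BH^{-1}P^{1/2}\|_\F^2=D_2$, and take real parts. \hfill$\square$

\end{document}
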